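# A sharp factor of two for convex relaxations of quadratic variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be lost when the best constant in a quadratic integral inequality for vector-valued functions is estimated with pointwise Lagrange multipliers or, dually, with occupation measures. For the Poincaré inequality with a symmetric matrix weight, the two relaxations have the same value, and this value is at least half of the true one. This holds for every domain, weight and number of components, and multipliers that certify it are obtained from one linear elliptic system. The factor two is optimal on every domain once there are at least two independent and two dependent variables. For two components and a nonvanishing minimizer, a scalar inequality decides whether anything is lost at all. If the admissible functions must be divergence-free, no finite factor exists.

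## 1. Introduction

Quadratic integral inequalities underlie the energy method for reaction–diffusion systems and fluid flows, as well as the study of second variations. We consider the basic vectorial example, which is to minimize

$$L[u]:=\int_X|Du|^2\,dx \tag{1.1}$$

over the set

$$\mathcal U:=\Big\{u\in W^{1,\infty}(X;\mathbb R^m):\ \int_X u\cdot W(x)u\,dx=1,\quad u=0\text{ on }\partial X\Big\}. \tag{1.2}$$

Here $X\subset\mathbb R^n$ is a bounded Lipschitz domain. The weight $W$ is a continuous function from $\overline X$ to the space $\mathbb S^m$ of symmetric $m\times m$ matrices, extended continuously to $\mathbb R^n$. It may be indefinite, but we assume that it has a positive eigenvalue somewhere. Matrix norms are Frobenius norms, and $\succeq$, $\succ$ denote the semidefinite order. The value $L^*:=\inf_{\mathcal U}L$ is positive and finite, and by density

$$\frac1{L^*}=\max\Big\{\int_X u\cdot Wu\,dx:\ u\in H^1_0(X;\mathbb R^m),\ L[u]\le1\Big\}. \tag{1.3}$$

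Any trial function bounds $L^*$ from above, whereas a proof of stability requires a bound from below. Two convex methods provide one. The first, due to Valmorbida *et al.* [16] and developed in [3], adds a total divergence to the integrand and estimates the result pointwise. The second, due to Korda *et al.* [9], replaces $u$ by a measure on the space of triples $(x,u,Du)$. For polynomial data, both lead to semidefinite programs (SDPs). Fantuzzi [4] showed that their values satisfy $\mathbb D\le\mathbb P\le L^*$, with $\mathbb D=\mathbb P$ when $u$ and $Du$ are confined to bounded sets. Fantuzzi and Tobasco [5] replaced boundedness by coercivity, but their integral constraints must grow more slowly than the objective, which excludes (1.2).

Later work has asked whether the relaxations are sharp. They are for Sturm–Liouville eigenvalues and Poincaré constants [3], for scalar problems that are convex in the gradient and have no integral constraints [10], for jointly convex data [6], and for some elastic energies [7]. Nonconvex vectorial problems can have a gap [5, 10]. To our knowledge, the size of the gap has not been bounded for any class of vectorial problems in which one occurs.

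This work asks how small $\mathbb P/L^*$ can be. We prove that

$$\tfrac12L^*\le\mathbb D=\mathbb P\le L^*,$$

and that $\frac12$ is optimal whenever $n,m\ge2$. Multipliers that are quadratic in $u$ always suffice. We also give a test for sharpness when $m=2$, and show that the constraint $\nabla\cdot u=0$ makes the worst ratio zero. As a by-product, the no-gap result of [6] extends, for Dirichlet problems without further constraints, to a class of nonconvex integrands with an optimal threshold.

Sections 2 and 3 recall the two relaxations and construct multipliers and measures for them. The main results are in section 4. Section 5 contains the extension to nonquadratic integrands and some open questions.

## 2. Lower bounds using Lagrange multipliers

We write $\Omega:=\overline X\times\mathbb R^m\times\mathbb R^{m\times n}$, with points $(x,y,z)$, and $z_j$ for the $j$-th column of $z$. Functions of class $C^1$ on a closed set are restrictions of $C^1$ functions on the whole space. For square matrices, $\{A,B\}:=AB+BA$.

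### 2.1. A matrix Riccati inequality

Given $a\in\mathbb R$ and $\theta\in C^1(\overline X\times\mathbb R^m;\mathbb R^n)$, set

$$\mathcal D\theta:=\nabla_x\cdot\theta+\operatorname{tr}(z\,D_y\theta),\qquad F:=|z|^2-a\,y\cdot Wy+\mathcal D\theta .$$

By the divergence theorem, every $u\in\mathcal U$ satisfies $L[u]=a+\int_XF(x,u,Du)\,dx-\int_{\partial X}\theta(x,0)\cdot\hat n\,d\sigma$. Hence

$$L^*\ge\sup_{a,\theta}\Big\{a+|X|\inf_\Omega F-\int_{\partial X}\theta(x,0)\cdot\hat n\,d\sigma\Big\}=:\mathbb D. \tag{2.1}$$

For quadratic multipliers $\theta_j=y\cdot\Theta_j(x)y$ with $\Theta_1,\dots,\Theta_n\in C^1(\overline X;\mathbb S^m)$, completing squares gives

$$F=\sum_{j}|z_j+\Theta_jy|^2+y\cdot\big(R(\Theta)-aW\big)y,\qquad R(\Theta):=\sum_{j}\big(\partial_j\Theta_j-\Theta_j^2\big). \tag{2.2}$$

Therefore

$$\mathbb D\ge\sup\{a:\ R(\Theta)\succ aW\text{ on }\overline X\text{ for some }\Theta\}=:\mathbb D_2. \tag{2.3}$$

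This sufficient condition is a known matrix form of Barta's inequality; see [18] for a recent use.

### 2.2. Constructing multipliers from a linear system

When $m=1$, the classical choice is $\Theta=-\nabla v/v$ for a positive supersolution $v$. For systems, the matrices $-(\partial_jV)V^{-1}$ built from a matrix solution $V$ need not be symmetric, so they do not define a multiplier. We use the symmetric logarithmic derivative of quantum estimation theory instead.

**Proposition 1.** *If $0<a<L^*/2$, there is a smooth $\Theta$ with $R(\Theta)\succ aW$ on $\overline X$. Consequently, $\mathbb D_2\ge L^*/2$.*

*Proof.* Fix $c$ with $2a/L^*<c<1$. We first find a bounded open set $X'\supset\overline X$ and a smooth weight $W'\succeq W$ on $\overline{X'}$ such that

$$2a\int_{X'}u\cdot W'u\,dx\le c\int_{X'}|Du|^2dx\qquad\forall u\in H_0^1(X';\mathbb R^m). \tag{2.4}$$

Let $X_r$ be the $r$-neighbourhood of $X$, and take $W_r$ smooth with $W\preceq W_r\preceq W+rI$ on $\overline{X_1}$. If (2.4) failed for all pairs $(X_r,W_r)$, there would be $u_r\in H^1_0(X_r)$ with $\|Du_r\|_2=1$ and $2a\int u_r\cdot W_ru_r>c$. Along a sequence $r\to0$, these converge weakly in $H^1(\mathbb R^n)$ and strongly in $L^2$. The limit $u$ vanishes outside $\overline X$, so it lies in $H_0^1(X)$ because $X$ is Lipschitz. It satisfies $L[u]\le1$ and $2a\int u\cdot Wu\ge c$, which contradicts (1.3).

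Next, consider

$$J[U]:=\int_{X'}\big[\,|DU|^2-2a\operatorname{tr}(W'U^2)-2\operatorname{tr}U\,\big]dx,\qquad U\in H_0^1(X';\mathbb S^m).$$

Applying (2.4) to the columns of $U$ shows that $J$ is coercive and strictly convex. Its unique minimizer $U_0$ solves

$$-\Delta U_0-a\{W',U_0\}=I, \tag{2.5}$$

and is smooth in $X'$ by interior regularity.

We claim that $U_0\succeq0$. Let $\operatorname{abs}A:=(A^2)^{1/2}$. If $A,B\in\mathbb S^m$ have orthonormal eigenpairs $(\alpha_i,a_i)$ and $(\beta_k,b_k)$, then

$$|\operatorname{abs}A-\operatorname{abs}B|^2=\sum_{i,k}(|\alpha_i|-|\beta_k|)^2(a_i\cdot b_k)^2\le|A-B|^2 .$$

So $\operatorname{abs}U_0$ lies in $H_0^1$ and has no more Dirichlet energy than $U_0$. It has the same square as $U_0$, and its trace is no smaller. Thus $J[\operatorname{abs}U_0]\le J[U_0]$, and uniqueness proves the claim.

For small $\varepsilon>0$, the field $U:=U_0+\varepsilon I$ satisfies $U\succ0$ and $-\Delta U\succ a\{W',U\}$ on $\overline X$. Define smooth symmetric fields $\Theta_j$ as the unique solutions of the Lyapunov equations

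$$\{U,\Theta_j\}=-\partial_jU. \tag{2.6}$$

Differentiating (2.6), and using it again to eliminate $\partial_jU$, gives

$$\{U,\partial_j\Theta_j\}=-\partial_j^2U+\{\{U,\Theta_j\},\Theta_j\}=-\partial_j^2U+\{U,\Theta_j^2\}+2\Theta_jU\Theta_j .$$

The symmetric matrix $S:=R(\Theta)-aW'$ therefore satisfies

$$\{U,S\}=-\Delta U-a\{W',U\}+2\sum_j\Theta_jU\Theta_j\succ0 .$$

If $S\xi=\lambda\xi$ with $\xi\neq0$, then $0<\xi\cdot\{U,S\}\xi=2\lambda\,\xi\cdot U\xi$, so $\lambda>0$. Hence $R(\Theta)\succ aW'\succeq aW$. ∎

### 2.3. Computing the bounds with SDPs

Suppose that $W$ is polynomial and that $\overline X=\{p_1\ge0,\dots,p_r\ge0\}$ for polynomials $p_i(x)$. Put $p_0=1$, and assume that $C-|x|^2=\sum_{i=0}^r s_ip_i$ for some constant $C$ and sums of squares $s_i(x)$. The next result shows that sum-of-squares certificates reach $\mathbb D_2$, although $y$ and $z$ are unbounded.

**Proposition 2.** *If $a$ is feasible in (2.3), there is a polynomial $\Theta$ for which $F=\sum_{i=0}^r\sigma_ip_i$, where each $\sigma_i$ is a sum of squares of polynomials that are linear in $(y,z)$.*

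*Proof.* The inequality in (2.3) is strict, so it survives approximation of $\Theta$ by polynomials in $C^1(\overline X)$. By (2.2), $F$ is then a quadratic form in $(y,z)$ whose matrix is polynomial in $x$ and positive definite on $\overline X$. Under our assumption on the $p_i$, the theorem of Scherer and Hol [15] states that every such matrix equals $\sum_ip_iT_i^{\mathsf T}T_i$ for some polynomial matrices $T_i(x)$. ∎

## 3. Lower bounds using measures

### 3.1. The convex program

Let $\mathcal M$ be the set of compactly supported measures $\mu\ge0$ on $\Omega$ such that

$$\langle\mathcal D\theta,\mu\rangle=\int_{\partial X}\theta(x,0)\cdot\hat n\,d\sigma\qquad\forall\theta\in C^1(\overline X\times\mathbb R^m;\mathbb R^n). \tag{3.1}$$

This set contains the occupation measure of each $u\in\mathcal U$, and it is invariant under the dilations $(y,z)\mapsto(ty,tz)$. The relaxed value is

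$$\mathbb P:=\inf\{\langle|z|^2,\mu\rangle:\ \mu\in\mathcal M,\ \langle y\cdot Wy,\mu\rangle=1\}. \tag{3.2}$$

Taking $\theta$ independent of $y$ shows that the $x$-marginal of each $\mu\in\mathcal M$ is the Lebesgue measure on $X$. Integrating $F$ against a feasible measure then gives the weak duality $\mathbb D\le\mathbb P$.

*Remark 1.* The programs in [4] treat the condition $|u|^2=0$ on $\partial X$ with boundary multipliers and boundary measures. A field $\Theta$ feasible in (2.3) gives the same bound there if the boundary multipliers are large constants. A measure feasible in (3.2) is feasible there with boundary measure $\sigma\otimes\delta_0$. Both values in [4] thus lie between $\mathbb D_2$ and $\mathbb P$, so our theorems apply to them as well.

### 3.2. Two families of feasible measures

The measures in the first family are spread over ellipsoids in $y$. For $U\in H^1_0(X;\mathbb R^{m\times m})$ and bounded antisymmetric matrix fields $A_1,\dots,A_n$, set

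$$E[U,A]:=\sum_j\int|\partial_jU+UA_j|^2dx,\qquad N[U]:=\int\operatorname{tr}(U^{\mathsf T}WU)\,dx,$$

$$\mathbb E:=\inf\{E[U,A]:\ N[U]=1\}. \tag{3.3}$$

Choosing $A=0$ gives $\mathbb E\le L^*$. Minimizing over $A$ is Uhlmann's construction of the Bures metric [17]. Its connection with elliptically contoured measure-valued maps was studied by Lavenant [12].

**Proposition 3.** $\mathbb P\le\mathbb E$.

*Proof.* By density, it suffices to consider smooth $U$ with compact support. Let $\xi$ be uniformly distributed on the sphere of radius $\sqrt m$ in $\mathbb R^m$, so that $\xi\xi^{\mathsf T}$ has mean $I$. Let $\mu$ be the image of the product of $dx$ and the law of $\xi$ under

$$y=U(x)\xi,\qquad z_j=(\partial_jU+UA_j)(x)\,\xi .$$

Then $\langle|z|^2,\mu\rangle=E[U,A]$ and $\langle y\cdot Wy,\mu\rangle=N[U]$. At these points,

$$\mathcal D\theta=\nabla_x\cdot\big[\theta(x,U(x)\xi)\big]+\sum_j\frac{d}{dt}\Big|_{t=0}\theta_j\big(x,Ue^{tA_j}\xi\big).$$

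The last sum has zero mean because the law of $\xi$ is invariant under rotations. The divergence theorem now gives (3.1). ∎

The second family comes from multivalued functions, as do the counterexamples in [10, 12]. A *two-valued field* assigns to each $x\in X$ a pair $\{v(x),-v(x)\}\subset\mathbb R^m$. We require that it has compact support and that $v$ can be chosen smooth near each point. Expressions that are even in $v$ are then globally defined.

**Proposition 4.** *If $\pm v$ is a two-valued field with $\int v\cdot Wv\,dx>0$, then*

$$\mathbb P\le\frac{\int|Dv|^2dx}{\int v\cdot Wv\,dx}. \tag{3.4}$$

*Proof.* Let $\mu=dx\otimes\frac12\big(\delta_{(v,Dv)}+\delta_{(-v,-Dv)}\big)$. The vector field $\frac12[\theta(x,v)+\theta(x,-v)]$ is of class $C^1$ and equals $\theta(x,0)$ near $\partial X$. Integrating its divergence shows that $\mu\in\mathcal M$, and a dilation gives (3.4). ∎

## 4. Duality and the relaxation gap

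We can now prove our main result.

**Theorem 1.** *For all $X$, $m$ and $W$,*

$$\tfrac12L^*\le\mathbb D_2=\mathbb D=\mathbb P=\mathbb E\le L^* .$$

*Proof.* Sections 2 and 3 give $\frac12L^*\le\mathbb D_2\le\mathbb D\le\mathbb P\le\mathbb E\le L^*$. It remains to show that $\mathbb E\le a$ for every $a>\mathbb D_2$.

*Step 1: separation.* Let $\mathcal C$ be the set of $S\in C(\overline X;\mathbb S^m)$ such that $S\prec R(\Theta)-aW$ on $\overline X$ for some $\Theta$. It is nonempty and open, and it does not contain $0$. It is convex because the matrix square is convex in the semidefinite order. By the Hahn–Banach theorem, some nonzero $\mathbb S^m$-valued measure $\rho$ on $\overline X$ satisfies $\langle S,\rho\rangle:=\int\operatorname{tr}(S\,d\rho)\le0$ for all $S\in\mathcal C$.

Since $\mathcal C$ is stable under subtraction of positive semidefinite fields, $\rho\succeq0$. Moreover, $\langle R(\Theta),\rho\rangle\le a\langle W,\rho\rangle$ for every $\Theta$. For small $t>0$, the choice $\Theta=(tx_1I,0,\dots,0)$ has $R(\Theta)\succ0$, so $\langle W,\rho\rangle>0$. After normalization,

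$$\langle W,\rho\rangle=1,\qquad\langle R(\Theta),\rho\rangle\le a\quad\forall\Theta .$$

Let $\eta_\varepsilon\ge0$ be an even mollifier supported in the ball of radius $\varepsilon$, and put $\rho_\varepsilon:=\eta_\varepsilon*\rho$. Since $\eta_\varepsilon*(\Theta_j^2)\succeq(\eta_\varepsilon*\Theta_j)^2$, every smooth $\Theta$ on $\mathbb R^n$ satisfies

$$\int\operatorname{tr}\big(R(\Theta)\rho_\varepsilon\big)\,dx\le\langle R(\eta_\varepsilon*\Theta),\rho\rangle\le a. \tag{4.1}$$

*Step 2: construction of $U$ and $A$.* For $\delta>0$, let $S:=(\rho_\varepsilon+\delta I)^{1/2}$ and define $\Theta_j$ by $\{S^2,\Theta_j\}=-\partial_j\rho_\varepsilon$. These fields are smooth and symmetric, and vanish outside $\operatorname{supp}\rho_\varepsilon$. Integrating (4.1) by parts gives

$$a\ge\sum_j\int\big[2\operatorname{tr}(\Theta_j^2S^2)-\operatorname{tr}(\Theta_j^2\rho_\varepsilon)\big]dx\ge\sum_j\int|\Theta_jS|^2dx .$$

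The bounded fields $A_j:=-S^{-1}(\Theta_jS+\partial_jS)$ are antisymmetric, because

$$S(A_j+A_j^{\mathsf T})S=-\{S^2,\Theta_j\}-\partial_j(S^2)=0 .$$

Choose a smooth cutoff $\chi$ that equals $1$ near $\operatorname{supp}\rho_\varepsilon$ and is supported within distance $2\varepsilon$ of $X$. For $U:=\chi S$ we have

$$\partial_jU+UA_j=\sqrt\delta\,(\partial_j\chi)I-\Theta_jS,\qquad UU^{\mathsf T}=\rho_\varepsilon+\delta\chi^2I .$$

The two terms in the first expression have disjoint supports. Integrating over $\mathbb R^n$ and taking $\delta$ small, we obtain $E[U,A]\le a+\varepsilon$ and $\|UU^{\mathsf T}-\rho_\varepsilon\|_{L^1}\le\varepsilon$.

*Step 3: moving the support into $X$.* Since $X$ is Lipschitz, patching the local graph directions with a partition of unity gives a smooth, compactly supported vector field $V$ that points uniformly into $X$ along $\partial X$. For small $t>0$, the map $\Phi_t:=\mathrm{id}+tV$ is a diffeomorphism of $\mathbb R^n$ with $\Phi_t(\overline X)\subset X$. Let $\Psi:=\Phi_t^{-1}$ and

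$$U':=U\circ\Psi,\qquad A_j':=\sum_k(\partial_j\Psi_k)\,A_k\circ\Psi .$$

For fixed $t$ and small $\varepsilon$, the support of $U'$ lies in $X$. The chain rule gives $E[U',A']\le(1+Ct)(a+\varepsilon)$, with $C$ depending only on $V$. As $\varepsilon\to0$,

$$N[U']\to\big\langle(W\circ\Phi_t)\det D\Phi_t,\rho\big\rangle,$$

and the right-hand side tends to $1$ as $t\to0$. Hence $\mathbb E\le a$. ∎

*Remark 2.* The constant two is the one in Luo's comparison of the Wigner–Yanase and Bures metrics [13], which suggested the theorem. Formula (3.3) also explains why nothing is lost if $m=1$ or $n=1$. In the first case $A=0$. In the second, $A$ is removed by replacing $U$ with $UO$, where $O$ is an orthogonal solution of $O'=AO$.

In all other cases the estimate cannot be improved.

**Theorem 2.** *Let $n,m\ge2$. For every $X$ and every $\gamma>\frac12$, there is a polynomial weight $W$ with $\mathbb P<\gamma L^*$.*

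*Proof.* Assume that $X$ contains a ball $B$ centred at the origin. Write $x=(r\cos\alpha,r\sin\alpha,x'')$ with $x''\in\mathbb R^{n-2}$, and fix $\varepsilon\in(0,1)$. There is a nonzero function $\varphi=\varphi(r,x'')\in C_c^\infty(B\setminus\{r=0\})$ with

$$\int\big(|\nabla\varphi|^2+\varphi^2\big)dx\le\varepsilon\int\frac{\varphi^2}{r^2}\,dx. \tag{4.2}$$

Indeed, take $\varphi=g(x'')\,s(T^{-1}\log r)$, where $g$ is a bump function with small support and $s\in C_c^\infty(-2,-1)$. As $T\to\infty$, the left-hand side tends to zero and the right-hand side is proportional to $T$.

Let $e:=(\cos\frac\alpha2,\sin\frac\alpha2,0,\dots,0)$ and $e^\perp:=(-\sin\frac\alpha2,\cos\frac\alpha2,0,\dots,0)$. Both vectors change sign after a full turn. Choose $\chi=\chi(r,x'')\in C_c^\infty(B\setminus\{r=0\})$ with $0\le\chi\le1$ and $\chi=1$ on $\operatorname{supp}\varphi$. The weight

$$W:=\frac{\chi}{r^2}\Big(e\otimes e-\frac4\varepsilon\,e^\perp\otimes e^\perp\Big)$$

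is single-valued and smooth. The two-valued field $v=\pm\varphi e$ has $|Dv|^2=|\nabla\varphi|^2+\varphi^2/(4r^2)$ and $v\cdot Wv=\varphi^2/r^2$. Its quotient in (3.4) is therefore at most $\frac14+\varepsilon$.

To bound $L^*$ from below we work circle by circle, as in the magnetic Hardy inequality of [11]. Given $u\in C_c^\infty(X;\mathbb R^m)$, fix $r$ and $x''$, and set $p:=u\cdot e$ and $q:=u\cdot e^\perp$. These functions are antiperiodic in $\alpha$, so $\int_0^{2\pi}p'^2\ge\frac14\int_0^{2\pi}p^2$ and $\int_0^{2\pi}pq'=-\int_0^{2\pi}p'q$. Thus

$$\begin{aligned}\int_0^{2\pi}|\partial_\alpha u|^2d\alpha&\ge\int_0^{2\pi}\Big[\big(p'-\tfrac q2\big)^2+\big(q'+\tfrac p2\big)^2\Big]d\alpha\\&\ge\int_0^{2\pi}\Big[p'^2+\tfrac14p^2-2p'q\Big]d\alpha\\&\ge\int_0^{2\pi}\Big[(1-\varepsilon)p'^2+\tfrac14p^2-\tfrac1\varepsilon q^2\Big]d\alpha\\&\ge\frac{2-\varepsilon}4\int_0^{2\pi}\Big[p^2-\tfrac4\varepsilon q^2\Big]d\alpha .\end{aligned}$$

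Multiplying by $\chi/r^2$ and integrating with respect to $r\,dr\,dx''$ yields $L^*\ge(2-\varepsilon)/4$.

The quotient in (3.4) is thus at most $\frac{1+4\varepsilon}{2-\varepsilon}L^*$, which is less than $\gamma L^*$ for small $\varepsilon$. This quotient depends continuously on $W$ in the uniform norm, and so does $L^*$ by (1.3). We may therefore replace $W$ by a polynomial. ∎

For two components we can also identify the cause of a gap: the direction of the minimizer turns too quickly.

**Theorem 3.** *Let $m=2$, let $W$ be smooth, and let $u$ attain (1.3). On $X^\circ:=\{x\in X:u(x)\ne0\}$, put $e:=u/|u|$ and $e^\perp:=(-e_2,e_1)$. If $\mathbb P=L^*$, then*

$$\int|\nabla s|^2dx\ge\int\big(3|De|^2+L^*\,e^\perp\cdot We^\perp\big)s^2\,dx\qquad\forall s\in C_c^\infty(X^\circ). \tag{4.3}$$

*The converse holds if $C_c^\infty(X^\circ)$ is dense in $H_0^1(X)$, in particular if $u$ has no zeros in $X$. If $u$ has a zero in $X$ at which $Du$ has rank two, then $\mathbb P<L^*$.*

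*Proof.* The function $u$ solves $-\Delta u=L^*Wu$ and is smooth in $X$. Write $\partial_je=\kappa_je^\perp$, so that $\partial_je^\perp=-\kappa_je$ and $|\kappa|=|De|$.

Suppose that $\mathbb P=L^*$. By Theorem 1, $E[U,A]\ge L^*N[U]$ for all $U$ and $A$. Let $U$ have columns $u$ and $tse^\perp$, and take

$$A_j=t\,b_j\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad b_j:=-\frac{2s\kappa_j}{|u|}.$$

The columns of $\partial_jU+UA_j$ are $\partial_ju+t^2b_jse^\perp$ and $t\,[(\partial_js)e^\perp+s\kappa_je]$. Since $\partial_ju\cdot e^\perp=|u|\kappa_j$,

$$E[U,A]-L^*N[U]=t^2\int\Big[|\nabla s|^2-\big(3|\kappa|^2+L^*e^\perp\cdot We^\perp\big)s^2\Big]dx+O(t^4).$$

Letting $t\to0$ proves (4.3).

Conversely, assume (4.3), and let $q$ denote the coefficient of $s^2$ there. The Allegretto–Piepenbrink theorem [14] states that if $-\Delta-q$ has a non-negative quadratic form on a domain, with $q$ smooth, then $-\Delta s_0=qs_0$ has a positive solution there. Apply it on each component of $X^\circ$, put $\beta:=-\nabla s_0/s_0$, and define

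$$\Theta_j:=-\frac{\partial_j|u|}{|u|}\,e\otimes e-\kappa_j\big(e\otimes e^\perp+e^\perp\otimes e\big)+\beta_j\,e^\perp\otimes e^\perp .$$

Then $\Theta_ju=-\partial_ju$, and differentiating this identity gives $R(\Theta)u=-\Delta u=L^*Wu$. Moreover,

$$e^\perp\cdot R(\Theta)e^\perp=\big(\nabla\cdot\beta-2|\kappa|^2\big)-\big(|\kappa|^2+|\beta|^2\big)=q-3|\kappa|^2=L^*e^\perp\cdot We^\perp .$$

By symmetry, $R(\Theta)=L^*W$ on $X^\circ$.

Now let $U\in C_c^\infty(X^\circ;\mathbb R^{2\times2})$. We have $\operatorname{tr}(A_j^{\mathsf T}U^{\mathsf T}\Theta_jU)=0$ for antisymmetric $A_j$, so integration by parts gives

$$0\le\sum_j\int|\partial_jU+UA_j+\Theta_jU|^2dx=E[U,A]-L^*N[U].$$

By density this inequality holds for all $U\in H^1_0(X)$, and so $\mathbb P=\mathbb E\ge L^*$.

Finally, near a zero at which $Du$ has rank two, we have $|\kappa|=|(Du)^{\mathsf T}e^\perp|/|u|\ge c/|u|$ for some $c>0$. Use $u_1,u_2$ as the first two local coordinates, so that $r=|u|$. The functions in (4.2) then violate (4.3) for small $\varepsilon$. ∎

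Pointwise relaxations have also been applied to incompressible flows [1, 2], so it is natural to ask whether Theorem 1 survives the constraint $\nabla\cdot u=0$. For $m=n$, let $L^*_{\rm div}$ be the infimum of $L$ over divergence-free $u\in\mathcal U$. Let $\mathbb P_{\rm div}$ be the value of (3.2) when $\mu$ must be supported in $\{\operatorname{tr}z=0\}$. By weak duality, the corresponding multiplier bound is at most $\mathbb P_{\rm div}$.

**Theorem 4.** *Let $m=n\ge2$. For every $X$ and every $\gamma>0$, there is a polynomial weight $W$ with $\mathbb P_{\rm div}<\gamma L^*_{\rm div}<\infty$.*

*Proof.* Appendix A constructs a nonzero, divergence-free, two-valued field $\pm w$ on $\mathbb R^2$ with the following property: if $u\in H^1(\mathbb R^2;\mathbb R^2)$ is divergence-free and $u\cdot w^\perp=0$ a.e., then $u\cdot w=0$ a.e.

Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{n-2}$. After translating and dilating $w$, we can choose a bump function $g$ such that

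$$v:=g(x'')\,(w(x'),0),\qquad v^\perp:=g(x'')\,(w^\perp(x'),0)$$

are supported in $X$. (If $n=2$, take $g=1$.) For $K>0$, define a smooth weight by

$$y\cdot W_Ky:=(y\cdot v)^2-K\Big[(y\cdot v^\perp)^2+\sum_{i\ge3}y_i^2\Big].$$

The measure of Proposition 4 is supported in $\{\operatorname{tr}z=0\}$, so

$$\mathbb P_{\rm div}\le\frac{\int|Dv|^2dx}{\int|v|^4dx}\qquad\text{for all }K. \tag{4.4}$$

The value $L^*_{\rm div}$ is finite for each $K$. To see this, pick $x_0$ with $v(x_0)\ne0$ and a bump function $\chi$ supported where $v(x_0)\cdot W_K(x)v(x_0)>0$. Let $\psi=k^{-1}\chi\sin(k\,v^\perp(x_0)\cdot x)$ and $u=(\partial_2\psi,-\partial_1\psi,0,\dots,0)$. Then $u=\chi\cos(k\,v^\perp(x_0)\cdot x)\,v(x_0)+O(k^{-1})$, so $\int u\cdot W_Ku>0$ for large $k$.

We claim that $L^*_{\rm div}\to\infty$ as $K\to\infty$. Otherwise, along a sequence $K\to\infty$ there are divergence-free $u_K$, bounded in $H_0^1(X)$, with $\int u_K\cdot W_Ku_K=1$. A subsequence converges weakly in $H_0^1$ and strongly in $L^2$ to a divergence-free $u$, which we extend by zero. The penalized terms have integral $O(1/K)$, so

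$$u\cdot v^\perp=0,\qquad u_3=\dots=u_n=0,\qquad\int(u\cdot v)^2dx\ge1 .$$

For almost every $x''$, the slice $u(\cdot,x'')$ is a divergence-free planar field of class $H^1$. The property of $w$ then gives $u\cdot v=0$ a.e., a contradiction.

For large $K$, the quotient in (4.4) is therefore less than $\gamma L^*_{\rm div}$. This quotient and $1/L^*_{\rm div}$ both depend continuously on the weight in the uniform norm, so we can replace $W_K$ by a polynomial. ∎

## 5. Further comments

For polynomial data, Proposition 2 and Theorem 1 show that the sum-of-squares bounds converge to a number $\mathbb D$ with $\mathbb D\le L^*\le2\mathbb D$. Only the degree in $x$ has to be raised. Multipliers of higher degree in $u$ do not improve the limit.

Nor can the gaps in Theorems 2 and 4 be closed by letting $\theta$ depend smoothly on finitely many derivatives of $u$, which would include Jacobian minors among the added divergences. The average of such a $\theta$ over the two branches of $\pm v$ is still a globally defined field. Any bound proved by adding its divergence and estimating pointwise therefore holds for two-valued fields too, and cannot exceed the quotient in (3.4).

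The factor two also governs sharpness for some nonquadratic problems. The next result combines Proposition 1 with the barycentre argument of [6], where the integrand itself must be jointly convex.

**Proposition 5.** *Let $l=l_0(x,y,z)+|z|^2-y\cdot W(x)y$, where $l_0\in C(\Omega)$ is convex in $(y,z)$. If the value $L^*$ associated with $W$ is at least $2$, then*

$$\inf_{\mu\in\mathcal M}\langle l,\mu\rangle=\inf\Big\{\int_Xl(x,u,Du)\,dx:\ u\in W^{1,\infty}(X;\mathbb R^m),\ u|_{\partial X}=0\Big\}.$$

*If $n,m\ge2$, the threshold $2$ cannot be lowered.*

*Proof.* Given $\mu\in\mathcal M$, let $u(x)$ and $Z(x)$ be the conditional means of $y$ and $z$ given $x$. Both are bounded. Taking $\theta$ linear in $y$ in (3.1) shows that the extension of $u$ by zero is Lipschitz, with $Du=Z$ in $X$.

For $0<a<1$, put $l_a:=l_0+|z|^2-a\,y\cdot Wy$. Proposition 1 and (2.2) give a quadratic $\theta$ for which $l_a+\mathcal D\theta$ is convex in $(y,z)$. By Jensen's inequality,

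$$\langle l_a,\mu\rangle=\langle l_a+\mathcal D\theta,\mu\rangle\ge\int_X(l_a+\mathcal D\theta)(x,u,Du)\,dx=\int_Xl_a(x,u,Du)\,dx .$$

Letting $a\to1$ proves one inequality. The other holds because $\mathcal M$ contains all occupation measures.

Given $c\in(1,2)$, Theorem 2 provides, after rescaling, a weight with $\mathbb P<1<c<L^*$. Take $l_0=0$. The functional is then strictly convex and has minimum zero. However, some $\mu\in\mathcal M$ has $\langle l,\mu\rangle<0$, and its dilations show that the relaxed value is $-\infty$. ∎

Two questions remain open. The weights in Theorem 2 are indefinite, and we do not know the optimal factor for $W\succeq0$ at given $n$ and $m$. The weights in Theorem 4 are not rate-of-strain tensors of incompressible flows, so a finite factor may still hold for the particular weights that arise in hydrodynamic energy stability.

## Appendix A. A two-valued incompressible field

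We construct the field $w$ used in Theorem 4 by folding an irrational flow on the torus onto the plane. This folding is a classical device in dynamics; see [8].

Let $\mathbb T:=\mathbb C/(\mathbb Z+i\mathbb Z)$, with coordinate $\zeta=\zeta_1+i\zeta_2$, and let $H$ be the set of four points with $2\zeta=0$. The Weierstrass function $\wp:\mathbb T\to\mathbb C\cup\{\infty\}$ has its pole at $0$ and identifies $\zeta$ with $-\zeta$. Away from $H$ it is a two-sheeted covering.

Fix $0<\delta<\frac18$. Choose a smooth function $s$ with $s=0$ on $[0,\delta]$, $s'>0$ on $(\delta,\infty)$, and $s(r)=r$ for $r\ge2\delta$. Define $\Psi:\mathbb T\to\mathbb T$ by

$$\Psi(h+\zeta)=h+s(|\zeta|)\frac{\zeta}{|\zeta|}\qquad\text{for }h\in H,\ |\zeta|\le2\delta,$$

and as the identity elsewhere. This map is smooth and commutes with $\zeta\mapsto-\zeta$. It collapses the four closed discs of radius $\delta$ to their centres, and maps their complement $\mathbb T^\circ$ diffeomorphically onto $\mathbb T\setminus H$.

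The one-form $\omega:=\Psi^*(d\zeta_2-\sqrt2\,d\zeta_1)$ is smooth and closed. It changes sign under $\zeta\mapsto-\zeta$ and is nonzero exactly on $\mathbb T^\circ$. Through the local inverses of $\wp$, it defines a closed form $\pm(w_1dx_2-w_2dx_1)$ on the plane, which vanishes near the branch values and near infinity. Thus $\pm w$ is a divergence-free two-valued field, and it is nonzero exactly on the bounded open set $G:=\wp(\mathbb T^\circ)$.

Let $u\in H^1(\mathbb R^2;\mathbb R^2)$ be divergence-free with $u\cdot w^\perp=0$ a.e. Then $u=(\partial_2\psi,-\partial_1\psi)$ for some $\psi\in H^2_{\rm loc}(\mathbb R^2)$, which is continuous. The condition $u\cdot w^\perp=0$ says that $d\psi\wedge(w_1dx_2-w_2dx_1)=0$. Hence the continuous function $\psi\circ\wp\circ\Psi^{-1}$ on $\mathbb T\setminus H$ has zero distributional derivative in the direction $(1,\sqrt2)$.

This function is constant along any line in that direction which misses $H$. Such a line is dense in $\mathbb T$, so the function is constant everywhere. It follows that $\psi$ is constant on $G$. Therefore $u=0$ a.e. on $G$, and $u\cdot w=0$ a.e. on $\mathbb R^2$.
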